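# EXACT CONVEX FORMULATION OF STRONG-CONSTRAINT DATA ASSIMILATION FOR ONE-DIMENSIONAL HAMILTON–JACOBI EQUATIONS WITH CONCAVE HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article considers the problem of finding the solution of a one-dimensional Hamilton–Jacobi equation with concave Hamiltonian that best fits observations scattered in space and time. The initial and boundary data are unknown, and no condition may be imposed inside the domain, which makes the problem nonconvex. When each piece of the data is chosen from a finite list, we prove that the problem is exactly a linear program, for every misfit that is a sum of pointwise terms, convex or not. The program has $O(N^3)$ variables and constraints, where $N$ is the total length of the lists. We deduce that the global infimum of a Lipschitz misfit over all solutions with densities in the physical range can be reached within $\varepsilon$ in time polynomial in $1/\varepsilon$. This covers cumulative counts, aggregated counts from a fixed number of detectors and, for uniformly concave Hamiltonians, integral misfits on density and flow. On a junction of three roads whose Hamiltonians are part of the input, the problem with finite lists is shown to be NP-hard, even for least squares.

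## 1. Introduction.

### 1.1. Motivation.

*Strong-constraint* data assimilation asks for the solution of an evolution model that is closest to a set of measurements. For a scalar conservation law, such as the Lighthill–Whitham–Richards (LWR) traffic model or the inviscid Burgers equation, the misfit is a nonconvex and nonsmooth function of the initial and boundary data. The number of shocks, and the order in which they merge, are among the unknowns. The same difficulty arises in optimal control with a distributed cost.

Claudel and Bayen [7] obtained convex programs by passing to the Hamilton–Jacobi (HJ) equation and imposing interior measurements as *internal conditions*. An internal condition can act as a bottleneck, so the reconstructed state need not be a viscosity solution across it. Their program can therefore report zero misfit for data that no entropy solution fits (Example 2.3). Its extensions to density estimation and to networks use mixed integer programs [4].

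For the strong-constraint problem itself, sensitivity and descent methods [21, 5] are local. The structure of characteristics has been used to solve problems whose target is a single terminal profile [1, 8]. Moment relaxations [20] lead to hierarchies of semidefinite programs. Exhaustive search is exponential, because an $\varepsilon$-net of entropy solutions in $L^1$ needs $e^{c/\varepsilon}$ elements [2]. We are not aware of an earlier polynomial-time method with a global guarantee for general misfits distributed in space and time.

The article proves three results for concave Hamiltonians.

1. Suppose that each piece of the initial and boundary data is chosen from a finite list. Minimizing an arbitrary sum of pointwise misfits is then a linear program (LP) with integral vertices and with cubically many variables and constraints (Theorem 4.2). The data may apply in the weak sense.
2. The infimum over *all* solutions with densities in the physical range can be approached within $\varepsilon$ in time polynomial in $1/\varepsilon$ (Theorem 5.1). The misfit must be Lipschitz. Terms involving derivatives require a uniformly concave Hamiltonian, and aggregated counts must come from a fixed number of detectors.
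3. The problem of item 1 is NP-hard at a single junction of three roads with piecewise affine Hamiltonians given as input (Theorem 6.1).

The variables of the LP are mergers of shocks. Its constraints state that a shock is created before it is absorbed. The cost is linear in these variables because the misfit of any solution is a signed sum of misfits of solutions generated by at most three pieces of data.

Several tools come from computational geometry. A Lax–Hopf solution is a generalized Voronoi diagram [17]. Bisectors and three-colored faces of such diagrams on planar graphs are studied in [3, 15]. Marx and Pilipczuk [19] optimize over an unknown Voronoi diagram using separators made of shortest paths, and obtain $n^{O(\sqrt k)}$ algorithms for placing $k$ facilities. Their work is the closest in method, and Proposition 3.3 uses the same kind of separator. Identity (3.2) is an analogue of inclusion–exclusion over a Delaunay complex [13]. Turning a dynamic program over triangulations into an LP is a classical idea [10, 18].

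Section 2 states the problem, and section 3 describes solutions by trees of mergers. The LP is derived in section 4. Section 5 removes the finite lists, and section 6 treats junctions.

## 2. The model and the estimation problem.

### 2.1. Solutions of the Hamilton–Jacobi equation.

Let $\Omega=[0,T]\times[\xi,\chi]$, with points $z=(t,x)$. Let $\Gamma$ be the union of the sides $x=\xi$, $t=0$ and $x=\chi$, traversed in this order. We study

$$\partial_t\mathbf M-\psi(-\partial_x\mathbf M)=0. \tag{2.1}$$

Throughout, $\psi$ is concave and Lipschitz on $[0,\rho_{\max}]$, vanishes at both ends, and is extended affinely by its end slopes. The density $\rho=-\partial_x\mathbf M$ of a Lipschitz viscosity solution is an entropy solution of $\partial_t\rho+\partial_x\psi(\rho)=0$. Set

$$L_0(t,x):=\max_{0\le p\le\rho_{\max}}\big(t\psi(p)-px\big),\qquad (t,x)\in\mathbb R^2.$$

This function is Lipschitz and sublinear, that is, convex and positively homogeneous.

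**DEFINITION 2.1 (solution set).** *The set $\mathcal S$ consists of the Lipschitz functions on $\Omega$ that are viscosity solutions of (2.1) in the interior of $\Omega$ and satisfy $0\le\rho\le\rho_{\max}$ almost everywhere.*

The following is a form of the classical Lax–Hopf formula.

**FACT 2.2 (representation).** *If $\mathbf c$ is continuous on a nonempty compact subset of $\Gamma$, then $z\mapsto\min_y(\mathbf c(y)+L_0(z-y))$ belongs to $\mathcal S$. Conversely, every $\mathbf M\in\mathcal S$ satisfies*

$$\mathbf M(z')-\mathbf M(z)\le L_0(z'-z),\qquad \mathbf M(z)=\min_{y\in\Gamma}\big(\mathbf M(y)+L_0(z-y)\big). \tag{2.2}$$

*Proof.* Let $z$ be interior, let $y\in\Gamma$, and write $z-y=(t,x)$. If $t>0$, the maximizers defining $L_0(t,x)$ form an interval on which $\psi$ is affine. If $t\le0$, then $x\ne0$ and the unique maximizer is $0$ or $\rho_{\max}$. Hence every subgradient of $L_0$ at $z-y$ has the form $(\psi(p),-p)$, and the minimum over $y$ is a supersolution. By sublinearity, this minimum satisfies the inequality in (2.2). Its supergradients therefore lie in the convex hull of the points $(\psi(p),-p)$, so it is a subsolution with density in $[0,\rho_{\max}]$.

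For $\mathbf M\in\mathcal S$, the inequality in (2.2) follows from $\nabla\mathbf M=(\psi(\rho),-\rho)$ almost everywhere. Both sides of the equality in (2.2) are then viscosity solutions, and they agree on $\Gamma$. They coincide by the comparison principle [9]. □

**EXAMPLE 2.3 (internal conditions relax the model).** Take $\psi(p)=\min(p,2-p)$ and $\Omega=[0,1]\times[-2,2]$. Suppose that $\max(0,-2x)$ is observed on $\Gamma$ and on the line $x=0$. This function satisfies the inequality in (2.2), so the observations satisfy the compatibility conditions of [7]. However, the solution with these values on $\Gamma$ has $\mathbf M(1,0)=1$. By comparison, every element of $\mathcal S$ misses some observation by at least $1/2$.

### 2.2. Blocks and misfits.

Fix a polyhedral convex cone $\mathcal K\subset\mathbb R^2$. Let $L=L_0$ on $\mathcal K$ and $L=+\infty$ elsewhere. The cone $\{t\ge0,\ \psi'(\rho_{\max})t\le x\le\psi'(0)t\}$ gives the Lax–Hopf formula of [7]. In section 5 we take $\mathcal K=\mathbb R^2$.

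Let $\Gamma_1,\dots,\Gamma_n$, $n\ge3$, be closed segments of $\Gamma$, possibly reduced to points. Their first points $y_1,\dots,y_n$ are distinct and occur in this order, and $\Gamma_i$ ends no later than $y_{i+1}$.

**DEFINITION 2.4 (blocks and selections).** *Each piece $\Gamma_i$ carries a nonempty finite list $\Lambda_i$ of* blocks. *A block $\lambda\in\Lambda_i$ has index $i(\lambda)=i$ and specifies a continuous function $\mathbf c_\lambda$ on $\Gamma_i$. We set $N=\sum_i|\Lambda_i|$ and*

$$\mathbf M_\lambda(z):=\min_{y\in\Gamma_i}\big(\mathbf c_\lambda(y)+L(z-y)\big).$$

*For a set $S$ of blocks with distinct indices, let $\mathbf M_S=\min_{\lambda\in S}\mathbf M_\lambda$. The* active block *$a_S(z)$ attains this minimum at $z$, with ties resolved in favor of the smallest index. A* selection *is a set $S=\{\lambda_1,\dots,\lambda_n\}$ with $\lambda_i\in\Lambda_i$.*

The function $\mathbf M_S$ is the Lax–Hopf solution generated by the selected data. We do not require $\mathbf M_S=\mathbf c_{\lambda_i}$ on $\Gamma_i$, so weak boundary conditions are allowed.

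**DEFINITION 2.5 (pointwise misfit).** *Given a finite set of sensors $Z\subset\Omega$ and arbitrary real functions $g_z$ and $r_i$, set*

$$G(S):=\sum_{z\in Z}g_z(a_S(z)),\qquad J(S):=G(S)+\sum_{i=1}^{n-1}r_i(\lambda_i,\lambda_{i+1}). \tag{2.3}$$

*By convention, $g_z$ takes a common value on all blocks with $\mathbf M_\lambda(z)=+\infty$.*

The active block determines $\mathbf M_S(z)$. It also determines the density and the flow at interior points where $\mathbf M_S$ and the solution of that block are differentiable. Thus $g_z$ can be any function of these quantities. The terms $r_i$ express priors, control costs, or continuity of the data. Hard constraints on individual terms can be imposed by a penalty exceeding the total oscillation of the other terms. For example, continuous piecewise affine data with $Q$ possible values at each node give $Q^{n+1}$ candidates, while $N=nQ^2$.

Running times are counted in elementary operations on real numbers. One evaluation of $L_0$, of $\nabla L_0$, of a misfit term, of $\mathbf c_\lambda$, or of $\mathbf M_\lambda$ with a minimizing point counts as one operation. For affine blocks, formulas for $\mathbf M_\lambda$ are given in [6].

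## 3. Description of the solutions by merger trees.

### 3.1. A planar mesh.

Two block solutions can agree on an open set, and they can be infinite. We handle these degeneracies by working on a mesh that is exact at the sensors.

For every $\lambda$ and $z\in Z$ with $\mathbf M_\lambda(z)<+\infty$, draw the segment joining a minimizing point $y$ to $z$. Complete this arrangement to a straight-line triangulation of $\Omega$ whose vertices include $Z$ and the ends of the pieces. Its size is polynomial in $N$ and $|Z|$.

Outside $\Omega$, add a cycle $s_1\cdots s_n$. Join $s_i$ to every vertex of the arc of $\partial\Omega$ from $y_i$ to $y_{i+1}$, with indices modulo $n$. The result is a triangulated disc. One more vertex $\omega$, joined to all the $s_i$, turns it into a triangulated sphere.

Give each directed edge $uv$ in $\Omega$ the length $L_0(v-u)+B\operatorname{dist}(v-u,\mathcal K)$. This is a sublinear function of $v-u$, so closed walks have nonnegative length. For a vertex $v\in\Omega$, let $f_\lambda(v)$ be the minimum of $\mathbf c_\lambda(y)$ plus the length of a path, over mesh paths in $\Omega$ from a vertex $y\in\Gamma_{i(\lambda)}$ to $v$.

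Choose $B$ so large that every simple path with a step outside $\mathcal K$ gives a value above all the finite numbers $\mathbf M_\mu(z)$, $z\in Z$. At a sensor $z$, sublinearity and the drawn segments then give $f_\lambda(z)=\mathbf M_\lambda(z)$ whenever the latter is finite. Otherwise $f_\lambda(z)$ exceeds all these finite numbers.

We only compare blocks with distinct indices. At a vertex $v\in\Omega$, write $\lambda\prec_v\mu$ if $(f_\lambda(v),i(\lambda))<(f_\mu(v),i(\mu))$ lexicographically. At $s_i$, put the blocks of $\Lambda_i$ first and order the others as at $y_i$. The first block of $S$ at $v$ is said to *win* $v$, and is denoted by $a_S(v)$. At a sensor, this agrees with Definition 2.4 unless $\mathbf M_S(z)=+\infty$, in which case the misfit is unaffected.

**PROPOSITION 3.1 (persistence along characteristics).** *For every block $\lambda$ and vertex $v\ne\omega$, there is a simple path $P(\lambda,v)$ in the disc from $s_{i(\lambda)}$ to $v$ such that, for all $\mu$,*

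$$\lambda\prec_v\mu\quad\Longrightarrow\quad\lambda\prec_u\mu\ \text{ for all }u\in P(\lambda,v).$$

*Proof.* For $v\in\Omega$, take a minimizing simple path and prefix it with $s_{i(\lambda)}$. Let $u\in\Omega$ be on this path, and let $d$ be the length of its part from $u$ to $v$. Then $f_\lambda(v)=f_\lambda(u)+d$ and $f_\mu(v)\le f_\mu(u)+d$. Hence $f_\mu(u)-f_\lambda(u)\ge f_\mu(v)-f_\lambda(v)$, which gives the implication at $u$. At $s_{i(\lambda)}$ it holds by definition.

For $v=s_l$, take the trivial path if $l=i(\lambda)$. Otherwise, append $s_l$ to $P(\lambda,y_l)$. □

### 3.2. Bisectors.

Consider a *pair* $\pi=(\lambda,\mu)$ of blocks with indices $i<j$. Color each vertex of the disc by its winner in $\pi$. Both color classes are connected, by Proposition 3.1. In a connected plane graph, a cut with two connected sides corresponds to a simple cycle of the dual graph [12, section 4.6].

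Since $s_i$ and $s_j$ have different colors, each of the two boundary arcs between them contains a two-colored edge. The two-colored edges can therefore be listed as $e_0,\dots,e_b$, where:

- $e_0$ lies on the arc $s_is_{i+1}\cdots s_j$, and $e_b$ lies on the other arc;
- $e_{p-1}$ and $e_p$ are sides of a triangle $F_p$ of the disc.

We call this sequence the *bisector* of $\pi$. It is the discrete form of the interface, typically a shock, between $\mathbf M_\lambda$ and $\mathbf M_\mu$.

**DEFINITION 3.2 (inner and outer blocks).** *A block $\nu$ with $i(\nu)\notin\{i,j\}$ is* inner *for $\pi$ if $i<i(\nu)<j$, and* outer *otherwise. Let $W_\pi(\nu)$ be the set of vertices where $\nu$ precedes both $\lambda$ and $\mu$. The block $\nu$* spares *a bisector edge $e$ if neither end of $e$ is in $W_\pi(\nu)$. We denote by $I_\pi(e)$ the union of the sets $W_\pi(\nu)$ over all inner blocks sparing $e$, and by $O_\pi(e)$ the corresponding union over outer blocks.*

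**PROPOSITION 3.3 (separation).** *For every edge $e_p$ of the bisector of $\pi$:*

(i) *$I_\pi(e_p)\cap O_\pi(e_p)=\emptyset$;*

(ii) *an inner block sparing $e_p$ spares every $e_q$ with $q\ge p$;*

(iii) *an outer block sparing $e_p$ spares every $e_q$ with $q\le p$.*

*Proof.* Write $e_p=uv$, with $u$ of color $\lambda$ and $v$ of color $\mu$. The paths $P(\lambda,u)$ and $P(\mu,v)$ have different colors, so they are disjoint. Together with $e_p$, $\omega s_i$ and $\omega s_j$, they form a simple cycle $C$. One side of $C$ contains the triangles $\omega s_ls_{l+1}$ with $i\le l<j$. Call it the inner side. The remaining triangles at $\omega$ are on the outer side.

Suppose that $\nu$ spares $e_p$. Then $\lambda\prec_u\nu$ and $\mu\prec_v\nu$, so $W_\pi(\nu)$ avoids $C$ by Proposition 3.1. The same proposition shows that $W_\pi(\nu)$ is connected and contains $s_{i(\nu)}$. It thus lies strictly on the inner side if $\nu$ is inner, and strictly on the outer side if $\nu$ is outer. This proves (i).

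Let $F_0$ and $F_{b+1}$ be the triangles formed by $\omega$ with $e_0$ and $e_b$. The only bisector edge on $C$ is $e_p$. Hence $F_0,\dots,F_p$ are on the inner side and $F_{p+1},\dots,F_{b+1}$ are on the outer side. This proves (ii) and (iii). □

### 3.3. Mergers.

**DEFINITION 3.4 (merger).** *A triple $\tau=(\lambda,\nu,\mu)$ with increasing indices is a* merger *if some triangle of the disc has three different winners in $\tau$. The merger* creates *the pair $(\lambda,\mu)$ and* absorbs *the pairs $(\lambda,\nu)$ and $(\nu,\mu)$.*

This triangle is unique. Indeed, two of its sides are consecutive edges of the bisector of $(\lambda,\mu)$, and $\nu$ spares exactly one of them. By Proposition 3.3(ii), this happens at most once along the bisector.

For each of the three pairs $\pi$ in $\tau$, the side whose ends are won by the two blocks of $\pi$ belongs to the bisector of $\pi$. We call it the *$\pi$-side* of $\tau$ and denote its position in the bisector by $p_\tau(\pi)$.

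**DEFINITION 3.5 (merger tree).** *A tree on a pair with consecutive indices is empty. A tree on any other pair consists of a merger $\tau$ creating that pair, called its* top, *and of a tree on each pair $\pi$ absorbed by $\tau$. If the tree on $\pi$ has top $\tau'$, we require*

$$p_{\tau'}(\pi)\le p_\tau(\pi). \tag{3.1}$$

*A tree on a pair with indices $(1,n)$ is* complete.

The index triples of a complete tree triangulate the polygon with vertices $1,\dots,n$. Its blocks form a selection.

**PROPOSITION 3.6 (existence).** *Every selection $S$ is the set of blocks of a complete tree.*

*Proof.* Let $\pi\subset S$ be a pair with indices $i<j$, and suppose that all blocks of $S\setminus\pi$ spare $e_p$. We prove by induction on $j-i$ that there is a tree on $\pi$, with blocks in $S$, whose top (if any) has position at most $p$.

The case $j=i+1$ is trivial. Otherwise, $e_0$ has an end $s_l$ with $i<l<j$, so $\lambda_l$ does not spare $e_0$. Let $q$ be the least index such that all blocks of $S\setminus\pi$ spare $e_q$. Then $1\le q\le p$.

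The vertex of $F_q$ opposite $e_q$ is won in $S$ by a block $\nu\notin\pi$. This block spares $e_q$ but not $e_{q-1}$, so it is inner by Proposition 3.3(iii). Thus $F_q$ is the triangle of a merger creating $\pi$ at position $q$. The three blocks of this merger win the vertices of $F_q$ in $S$. The induction hypothesis therefore applies to the two other sides of $F_q$, and yields (3.1).

Finally, apply the result to $(\lambda_1,\lambda_n)$ and the edge $s_1s_n$. □

Condition (3.1) involves only four blocks. The next proposition shows that it controls all the others.

**PROPOSITION 3.7 (local-to-global property).** *Let $\tau$ be a merger in a complete tree with selection $S$. At each vertex of the triangle of $\tau$, the winner in $\tau$ precedes every block $\kappa\in S\setminus\tau$.*

*Proof.* Call two mergers of the tree adjacent if they share a pair. Choose a shortest chain of adjacent mergers $\tau_0,\dots,\tau_h=\tau$ with $\kappa\in\tau_0$. Let $\pi_l$ be the pair shared by $\tau_{l-1}$ and $\tau_l$. In the polygon, $\kappa$ is on the same side of the diagonal $\pi_l$ as $\tau_{l-1}$. Thus $\kappa$ is inner for $\pi_l$ if $\tau_{l-1}$ creates $\pi_l$, and outer if $\tau_{l-1}$ absorbs it.

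We prove the assertion for $\tau_1,\dots,\tau_h$ in turn. The block $\kappa$ spares the $\pi_l$-side of $\tau_{l-1}$. For $l=1$ this follows from Definition 3.4, and for $l>1$ from the previous step. By (3.1) and Proposition 3.3(ii) or (iii), $\kappa$ also spares the $\pi_l$-side of $\tau_l$. This proves the assertion at two vertices.

Let $\kappa'$ be the block of $\tau_l$ outside $\pi_l$. It spares the same edge, and exactly one of $\kappa,\kappa'$ is inner. The third vertex belongs to $W_{\pi_l}(\kappa')$. By Proposition 3.3(i), it does not belong to $W_{\pi_l}(\kappa)$. Hence $\kappa'$ precedes $\kappa$ there. □

**PROPOSITION 3.8 (three-block expansion).** *Let $\mathcal T$ be a complete tree with selection $S$. For every vertex $v\ne\omega$ and every function $g$ on the blocks,*

$$g(a_S(v))=g\big(a_{\{\lambda_1,\lambda_n\}}(v)\big)+\sum_{(\lambda,\nu,\mu)\in\mathcal T}\Big[g\big(a_{\{\lambda,\nu,\mu\}}(v)\big)-g\big(a_{\{\lambda,\mu\}}(v)\big)\Big]. \tag{3.2}$$

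*Proof.* Start from $\{\lambda_1,\lambda_n\}$ and insert the middle blocks of the mergers, taking parents before children. Consider the step corresponding to $\tau=(\lambda,\nu,\mu)$. Let $S'$ be the current set, let $\pi=(\lambda,\mu)$, and let $e$ be the $\pi$-side of $\tau$. All blocks of $S'\setminus\pi$ are outer for $\pi$, and they spare $e$ by Proposition 3.7.

If $v\notin W_\pi(\nu)$, inserting $\nu$ changes neither the winner in $S'$ nor the winner in $\pi$. If $v\in W_\pi(\nu)$, then $v\notin O_\pi(e)$, so $a_{S'}(v)=a_\pi(v)$, and both winners become $\nu$. In either case, $g(a_{S'}(v))$ changes by the bracket in (3.2). □

## 4. Linear programming formulation of the data assimilation problem.

### 4.1. Decision variable and model constraints.

**DEFINITION 4.1 (merger polytope).** *The decision variable has one component $X_\tau\ge0$ for each merger. The polytope $\mathcal P$ is defined by*

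$$\sum_{\tau\text{ creates a pair with indices }(1,n)}X_\tau=1 \tag{4.1}$$

*and, for every pair $\pi$ whose indices are neither consecutive nor $(1,n)$, by*

$$\sum_{\tau\text{ creates }\pi}X_\tau=\sum_{\tau\text{ absorbs }\pi}X_\tau, \tag{4.2}$$

$$\sum_{\substack{\tau\text{ creates }\pi\\ p_\tau(\pi)\le p}}X_\tau\ \ge\sum_{\substack{\tau\text{ absorbs }\pi\\ p_\tau(\pi)\le p}}X_\tau\qquad\text{for all }p. \tag{4.3}$$

It suffices to impose (4.3) at the positions of the absorbing mergers. There are thus at most $N^3/6$ variables and $O(N^3)$ constraints, whatever the number of sensors.

For a merger $\tau=(\lambda,\nu,\mu)$ with indices $i<l<j$, define the cost

$$d_\tau:=G(\{\lambda,\nu,\mu\})-\mathbf 1_{(i,j)\ne(1,n)}\,G(\{\lambda,\mu\})+\mathbf 1_{l=i+1}\,r_i(\lambda,\nu)+\mathbf 1_{j=l+1}\,r_l(\nu,\mu).$$

### 4.2. Exactness of the formulation.

**THEOREM 4.2 (exact convex formulation).** *The vertices of $\mathcal P$ are exactly the incidence vectors of the complete trees. For every misfit of the form (2.3),*

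$$\min_{S\text{ selection}}J(S)=\min_{X\in\mathcal P}\sum_\tau d_\tau X_\tau, \tag{4.4}$$

*and the blocks of any optimal vertex form an optimal selection. The program can be constructed in time polynomial in $N$ and $|Z|$. Once its costs and positions are known, it can be solved in $O(N^3\log N)$ operations.*

*Proof.* The incidence vector of a complete tree satisfies (4.1) and (4.2) by construction, and (4.3) by (3.1).

Conversely, let $X\in\mathcal P$. For each pair $\pi$ in (4.2), let $m_\pi$ be the common value of the two sides. Partition $[0,m_\pi]$ into intervals of lengths $X_{\tau'}$, one for each merger $\tau'$ creating $\pi$, in order of position. Make a second partition in the same way for the mergers $\tau$ absorbing $\pi$. Let $Y_\pi(\tau',\tau)$ be the length of the intersection of the corresponding intervals. Then

$$\sum_{\tau'}Y_\pi(\tau',\tau)=X_\tau,\qquad\sum_\tau Y_\pi(\tau',\tau)=X_{\tau'}.$$

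By (4.3), $Y_\pi(\tau',\tau)>0$ implies $p_{\tau'}(\pi)\le p_\tau(\pi)$.

Draw a random complete tree as follows. Choose its top with the probabilities in (4.1). Whenever a chosen merger $\tau$ absorbs a pair $\pi$ with nonconsecutive indices, choose the top $\tau'$ of the tree on $\pi$ with probability $Y_\pi(\tau',\tau)/X_\tau$. The process terminates because the index differences decrease, and its result satisfies (3.1).

A tree absorbs each pair at most once. Descending induction on the index difference of the pair $\pi$ created by $\tau'$ therefore gives

$$\Pr(\tau'\in\mathcal T)=\sum_{\substack{\tau\text{ absorbs }\pi\\ X_\tau>0}}X_\tau\,\frac{Y_\pi(\tau',\tau)}{X_\tau}=X_{\tau'}.$$

Hence $X$ is a convex combination of incidence vectors. These vectors have entries in $\{0,1\}$, so each of them is a vertex.

In a complete tree with selection $S$, every consecutive pair $(\lambda_i,\lambda_{i+1})$ is absorbed exactly once. Summing (3.2) over the sensors thus gives $J(S)=\sum_{\tau\in\mathcal T}d_\tau$. Together with Proposition 3.6, this proves (4.4).

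The mesh, the shortest paths, the bisectors and the costs are computable in polynomial time. The least cost of a tree with top $\tau$ satisfies

$$V(\tau)=d_\tau+\sum_\pi\min\{V(\tau'):\ \tau'\text{ creates }\pi,\ p_{\tau'}(\pi)\le p_\tau(\pi)\},$$

where $\pi$ ranges over the nonconsecutive pairs absorbed by $\tau$, and $\min\emptyset=+\infty$. Sorting by position and storing running minima evaluates this recursion in $O(N^3\log N)$ operations. □

By (3.2), the convex hull of all vectors $(g_z(a_S(z)))_{z\in Z}$ is a linear image of $\mathcal P$. Note also that the proof uses the edge lengths only through Proposition 3.1. It therefore applies to shortest-path models on any triangulation of $\Omega$ without negative cycles. These include discretized roads with variable capacity and known traffic signals.

### 4.3. Aggregated counts.

A loop detector usually reports a difference $\mathbf M(z')-\mathbf M(z)$ over a time window, which is not a pointwise quantity. Consider $k$ *chords*, that is, intersections of $\Omega$ with lines. Sides of $\Omega$ are allowed. Each chord carries finitely many *windows* $[z,z']$ with disjoint interiors. For each window, we add to $J$ an arbitrary real term $H_{z,z'}(\mathbf M_S(z),\mathbf M_S(z'))$.

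**PROPOSITION 4.3 (a fixed number of detectors).** *The resulting misfit can be minimized exactly in time $N^{4k}$ times a polynomial in $N$, $|Z|$ and the number of windows.*

*Proof.* Include the chords in the mesh and the ends of the windows in $Z$. Let $\tau$ create $\pi$, let $e$ be its $\pi$-side, and write $I=I_\pi(e)$ and $O=O_\pi(e)$. Call a window *open* if it has one end in $I$ and the other in $O$.

We first show that each chord has at most two open windows. In a minimizing path, replace the part between its first and last visits to the chord by the straight route along the chord. By sublinearity, the path remains minimizing. The cycle $C$ of Proposition 3.3 can thus be chosen to meet this chord in at most two runs of consecutive vertices. The ends of an open window are strictly on opposite sides of $C$, so its interior contains one of these runs. This proves the claim.

Consider a tree with top $\tau$ and set of blocks $S'$. Its *signature* is the list of the blocks $a_{S'}(z)$ at the ends $z\in I$ of the open windows. There are at most $N^{2k}$ signatures. Define $J(S')$ by evaluating all sensor and window terms on $S'$ and adding the terms $r_i$ between blocks of $S'$.

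Suppose that this tree is a subtree of a complete tree with selection $S$. By Proposition 3.7, the inner blocks of $S$ can win only in $I$, and the outer blocks only in $O$. A sensor or window term with no point in $O$ has the same value for $S$ and $S'$. In any other such term, each point either is outside $I$, where the inner blocks play no role, or has its winner recorded in the signature. Hence $J(S)-J(S')$ depends on the subtree only through its top and its signature.

Now process the mergers by increasing index difference. For each $\tau$, combine the stored trees on its two absorbed pairs in all ways allowed by (3.1). There are at most $N^{4k+2}$ combinations. For each signature, store one combination with least $J(S')$.

In an optimal complete tree, we can replace the subtrees by stored ones from the bottom up. By the preceding paragraph, no replacement increases $J$. Some stored complete tree is therefore optimal. □

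## 5. Global optimization over all solutions.

We now allow arbitrary initial and boundary data, with the normalization $\mathcal S_0:=\{\mathbf M\in\mathcal S:\mathbf M(0,\xi)=0\}$. Consider a misfit with $m$ terms in total:

$$\begin{aligned}\mathcal J(\mathbf M)={}&\sum_zG_z(\mathbf M(z))+\sum_{[z,z']}H_{z,z'}(\mathbf M(z),\mathbf M(z'))\\&+\int_\Omega F_0(z,\mathbf M,\partial_x\mathbf M)\,dz+\sum_\sigma\int_\sigma F_\sigma(z,\mathbf M,\partial_\sigma\mathbf M)\,ds.\end{aligned} \tag{5.1}$$

The windows lie on $k$ chords, as in section 4.3. Each $\sigma$ is a segment, and $\partial_\sigma$ is the derivative along it. Depending on the direction of $\sigma$, this derivative measures a flow, a density, or the rate at which a probe vehicle is passed.

All the functions $G_z$, $H_{z,z'}$, $F_0$ and $F_\sigma$ are $1$-Lipschitz, and the integrands are bounded by $1$. Their arguments range over bounded sets, so least squares misfits with Lipschitz observations are included after scaling.

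Let $\Omega_\delta=[\delta,T]\times[\xi+\delta,\chi-\delta]$. We assume that, for some $\beta\ge1$ and all $\delta>0$, each set $\sigma\setminus\Omega_\delta$ has length at most $\beta\delta$. Such a $\beta$ exists if no $\sigma$ lies in $\Gamma$.

**THEOREM 5.1 (polynomial-time global optimization).** *Fix $\Omega$, $\psi$ and $k$. Assume that one of the following holds:*

(a) *(5.1) has no integral terms;*

(b) *$\psi(p)+\alpha p^2/2$ is concave on $[0,\rho_{\max}]$ for some $\alpha>0$.*

*For every $\varepsilon\in(0,1)$, one can compute $\mathbf M^*\in\mathcal S_0$ with*

$$\mathcal J(\mathbf M^*)\le\inf_{\mathcal S_0}\mathcal J+\varepsilon$$

*in time polynomial in $m$, $\beta$ and $1/\varepsilon$. In the absence of windows, $\mathbf M^*$ is obtained from a single program (4.4).*

Below, $C$ denotes constants depending only on $\Omega$, $\rho_{\max}$, the Lipschitz constant of $\psi$ and, in case (b), $\alpha$.

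### 5.1. Approximation by selections.

Take $\mathcal K=\mathbb R^2$ and a small $\eta>0$. As pieces, take $O(1/\eta)$ points $y_i$ that are $\eta$-dense in $\Gamma$ and include $o=(0,\xi)$. Let $\Lambda_i$ consist of the multiples of $\eta$ in the half-open interval

$$\big[-L_0(o-y_i),\ L_0(y_i-o)+\eta\big).$$

Then $N=O(\eta^{-2})$.

**PROPOSITION 5.2 (uniform approximation).** *Every selection satisfies $\mathbf M_S\in\mathcal S_0$. Every $\mathbf M\in\mathcal S_0$ satisfies $\|\mathbf M-\mathbf M_S\|_\infty\le C_0\eta$ for some selection $S$, where $C_0=1+2\operatorname{Lip}(L_0)$.*

*Proof.* Fact 2.2 gives $\mathbf M_S\in\mathcal S$. All block solutions are nonnegative at $o$, and the only block at $o$ has value $0$. Hence $\mathbf M_S(o)=0$.

Given $\mathbf M$, round each $\mathbf M(y_i)$ up to a multiple of $\eta$. By (2.2), this defines a selection with $\mathbf M_S\ge\mathbf M$. Replacing a minimizer in (2.2) by a nearest $y_i$ gives $\mathbf M_S\le\mathbf M+C_0\eta$. □

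### 5.2. Quadrature of the integral terms.

Assume (b), and let $0<\eta\le r\le\delta\le1$. Let $\sigma\subset\Omega_\delta$ be a segment with unit direction $\theta$. Cut it into intervals of length $2r$, with midpoints $z_l$, and discard the remainder. For an integrand $F$ as above, set

$$Q_\sigma(S):=2r\sum_lF\big(z_l,\mathbf M_{\mu_l}(z_l),\partial_\theta\mathbf M_{\mu_l}(z_l)\big),\qquad\mu_l=a_S(z_l).$$

This is a pointwise misfit in the sense of Definition 2.5. The derivatives exist, as the next proof shows.

**PROPOSITION 5.3 (quadrature error).** *Let $\mathbf M\in\mathcal S_0$ satisfy $\|\mathbf M-\mathbf M_S\|_\infty\le C_0\eta$. Let $\sigma'\subset\Omega_\delta$ be a translate of $\sigma$ by a vector of length at most $\eta$. Then*

$$\Big|Q_\sigma(S)-\int_{\sigma'}F(z,\mathbf M,\partial_\theta\mathbf M)\,ds\Big|\le C\Big(\frac r\delta+\frac\eta r\Big).$$

*Proof.* Away from the half-line $\{t\le0,\ x=0\}$, the maximizer $p^*$ defining $L_0(t,x)$ is unique, and $\nabla L_0=(\psi(p^*),-p^*)$. For $t>0$, it is a $1/\alpha$-Lipschitz function of $x/t$. It is locally constant where $x\ne0$ and $|x|>\operatorname{Lip}(\psi)\,t$. Hence $\nabla L_0(\cdot-y)$ is $C/\delta$-Lipschitz on $\Omega_\delta$ for every $y\in\Gamma$.

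By (2.2), $\mathbf M$ is therefore semiconcave on $\Omega_\delta$ with constant $C/\delta$. Since $\mathbf M$ is also Lipschitz, its derivative along $\sigma'$ has total variation at most $C/\delta$.

Let $z_l'$ be the translate of $z_l$. Put $u(s)=\mathbf M(z_l'+s\theta)$ for $|s|\le r$, and $q=\partial_\theta\mathbf M_{\mu_l}(z_l)$. We have $\mathbf M_S\le\mathbf M_{\mu_l}$, with equality at $z_l$. Taylor's formula for $\mathbf M_{\mu_l}$ thus gives

$$u(s)\le u(0)+qs+E,\qquad E=C(\eta+r^2/\delta).$$

The mean of $u'$ is consequently at most $q+E/r$ on $(0,r)$, and at least $q-E/r$ on $(-r,0)$. It follows that, almost everywhere on $(-r,r)$,

$$|u'-q|\le\operatorname*{osc}_{(-r,r)}u'+E/r.$$

The error on this interval is at most $Cr\,(r+\operatorname{osc}u'+E/r)$. There are $O(1/r)$ intervals, their oscillations sum to at most $C/\delta$, and the remainder contributes at most $2r$. □

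*Proof of Theorem 5.1.* In case (a), let $J(S)=\mathcal J(\mathbf M_S)$ and $\Delta=Cm\eta$.

In case (b), take $r=\delta^2$ and $\eta=\delta^3$. Restrict all integrals to $\Omega_\delta$, at a cost of at most $Cm\beta\delta$. Replace each line integral by its quadrature. For the area integral, divide $[\delta,T]$ into intervals of length at most $\eta$. On each of them, use the quadrature along one constant-time segment, weighted by the length of the interval. Evaluate the point and window terms on $\mathbf M_S$. Call the result $J(S)$, and put $\Delta=Cm\beta\delta$.

The Lipschitz bounds, together with Proposition 5.3 in case (b), give

$$|J(S)-\mathcal J(\mathbf M)|\le\Delta\quad\text{whenever }\mathbf M\in\mathcal S_0\text{ and }\|\mathbf M-\mathbf M_S\|_\infty\le C_0\eta.$$

Compute a minimizer $S^*$ of $J$ by Theorem 4.2, or by Proposition 4.3 if there are windows. For any $\mathbf M\in\mathcal S_0$, choose $S$ by Proposition 5.2. Then

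$$\mathcal J(\mathbf M_{S^*})\le J(S^*)+\Delta\le J(S)+\Delta\le\mathcal J(\mathbf M)+2\Delta.$$

We obtain $2\Delta\le\varepsilon$ with $N=O((m/\varepsilon)^2)$ in case (a), and with $N=O((m\beta/\varepsilon)^6)$ in case (b). The number of sensors is polynomial as well. □

## 6. Hardness of data assimilation at a junction.

Consider an incoming road $0$, with $x\in[-1,0]$, and outgoing roads $1$ and $2$, each with $x\in[0,1]$. They are glued along $x=0$. Road $a$ has a Hamiltonian $\psi_a$ and a kernel $L^a$, defined as in section 2.2 with the cone used in [7].

Following the optimal control formulation of [16], define $\mathbf M_\lambda(z)$ as the infimum of $\mathbf c_\lambda(y)$ plus the action of a polygonal path from $y$ to $z$. A segment $uv$ in road $a$ has action $L^a(v-u)$. This models a diverge with fixed turning ratios, after rescaling the outgoing counts. As before, $\mathbf M_S=\min_{\lambda\in S}\mathbf M_\lambda$.

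**THEOREM 6.1 (one junction).** *Suppose that the three Hamiltonians are concave, piecewise affine and part of the input. Minimizing $\sum_{z\in Z}(\mathbf M_S(z)-\mathbf M_{\rm obs}(z))^2$ over selections is strongly NP-hard. This holds with two blocks per piece, and with all selections giving continuous piecewise affine inflow data.*

*Proof.* **Step 1: the graph problem.** Vertex cover is NP-hard on planar graphs [14]. Draw such a graph with straight edges [11] and distinct abscissae. Pass a polygonal curve through the vertices in order of abscissa, and extend it horizontally at both ends. Wherever an edge crosses this curve, subdivide the edge by two new vertices that are consecutive on the curve. There are polynomially many crossings, and each double subdivision raises the vertex cover number by exactly one.

We may thus assume that the vertices are $1,\dots,n$ and that the $m\ge1$ edges are split into two sets $E_1,E_2$. Neither set contains edges $\{j,l\}$ and $\{j',l'\}$ with $j<j'<l<l'$.

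**Step 2: the roads.** For an edge $e=\{j,l\}$, put $u_e(i)=(i-j)(l-i)$. Let $D=5mn^2$. For $0\le i\le n+1$ and $a=1,2$, define

$$h_a(i)=\sum_{e\in E_a}|u_e(i)|,\qquad\rho_a(i)=Di^2-h_a(i)+h_a(0),\qquad\rho_0(i)=i.$$

Since $0\le h_a\le mn^2$, we have

$$|\rho_a(i+1)-\rho_a(i)-(2i+1)D|\le mn^2\qquad(a=1,2). \tag{6.1}$$

These increments are positive and increasing. For $a=0,1,2$, the piecewise affine function $\psi_a$ through the points $(\rho_a(i),i)$ and $(2\rho_a(n+1),0)$ is therefore concave.

Take $T=2n+3$. For $1\le i\le n$, define on road $a$

$$A_i(t,x)=i^2+i(t-2n-2)-x\rho_a(i).$$

This function is continuous across the junction. The action of every path is at least the increment of $A_i$ along it.

**Step 3: the blocks.** Let $\Gamma_i=[2(n-i),2(n-i)+2]\times\{-1\}$, with midpoint $z_i$. Let $\phi_i$ be the tent function equal to $1$ at $z_i$ and to $0$ at the ends of $\Gamma_i$. With $\gamma=1/(2D)$, the two blocks on $\Gamma_i$ are

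$$\mathbf c=A_i-\gamma b_i\phi_i,\qquad b_i\in\{0,1\}.$$

They match at common ends of pieces, and their solutions satisfy $\mathbf M_{\lambda_i}\ge A_i-\gamma b_i$ everywhere. Since $A_l(z_i)-A_i(z_i)=(l-i)^2$, it follows that

$$\mathbf M_S(z_i)=A_i(z_i)-\gamma b_i. \tag{6.2}$$

**Step 4: one sensor per edge.** Fix $e=\{j,l\}\in E_a$. For every $e'\in E_a$, the noncrossing condition gives $u_{e'}(j)u_{e'}(l)\ge0$. Choose $\theta_{e'}\in\{-1,0,1\}$ such that $\theta_{e'}u_{e'}=|u_{e'}|$ at both $j$ and $l$, with $\theta_e=0$. The function

$$R(i):=\sum_{e'\in E_a}\big(|u_{e'}(i)|-\theta_{e'}u_{e'}(i)\big)=h_a(i)+c_2i^2+c_1i+c_0$$

vanishes at $j$ and $l$, and is at least $1$ at the other indices. Its coefficients satisfy $|c_2|\le m$ and $|c_1|\le2nm$.

Place a sensor $z_e$ on road $a$ at

$$x_e=\frac1{D+c_2}\in[\gamma,1],\qquad t_e=2n+2+c_1x_e\in[0,T].$$

Substitution gives $A_i(z_e)-A_j(z_e)=x_eR(i)$ for all $i$.

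We claim that $\mathbf M_{\lambda_i}(z_e)=A_i(z_e)-\gamma b_i$ for all $i$. Travel from $z_i$ to the junction at speed $1$. Along this segment, the action and the increment of $A_i$ both vanish. Then travel straight to $z_e$. The inverse speed of this second segment is

$$2iD+(2ic_2+c_1),\qquad\text{with }|2ic_2+c_1|\le4nm.$$

By (6.1), it lies between $\rho_a(i)-\rho_a(i-1)$ and $\rho_a(i+1)-\rho_a(i)$. The speed is thus a supergradient of $\psi_a$ at $\rho_a(i)$, so the action again equals the increment of $A_i$. This proves the claim. As $x_e\ge\gamma$, we obtain

$$\mathbf M_S(z_e)=A_j(z_e)-\gamma\max(b_j,b_l). \tag{6.3}$$

**Step 5: the misfit.** Prescribe the observation $A_i(z_i)$ at $z_i$ and the observation $A_j(z_e)-\gamma$ at $z_e$. Let $U=\{i:b_i=1\}$. By (6.2) and (6.3), the misfit is

$$\gamma^2\big(|U|+\text{number of edges not covered by }U\big).$$

Adding one end of each uncovered edge to $U$ produces a cover. Hence the minimum misfit is $\gamma^2$ times the vertex cover number. All numbers in the construction are rationals with polynomially bounded numerators and denominators. □

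## 7. Conclusion.

On a single road with a concave Hamiltonian, strong-constraint data assimilation has an exact linear formulation for finite lists of data and pointwise misfits. Under the assumptions of Theorem 5.1, it can also be solved globally over all solutions, to accuracy $\varepsilon$, in time polynomial in $1/\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, the polynomial-time result for finite lists does not extend to a junction of three roads with general concave Hamiltonians.

The exponents in Theorem 5.1 are large, and no claim of practical efficiency is made. Nonconcave Hamiltonians and aggregated counts from an unbounded number of detectors are not covered. Over all solutions, derivative misfits are covered only under uniform concavity.
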